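# A Short Proof of the Limit Theorem for Two-Step Local Linear Frontier Estimation

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We give a short, self-contained proof of the main theorem of Chen, Torrent and Ziegelmann (2023): the asymptotic normality and uniform consistency of their two-step local linear frontier estimator. As in their work, the inputs have compact convex support in any dimension and the frontier has smoothness $s>2$. The proof replaces the general limit theory of local polynomial regression by a monotonicity argument, Bernstein's inequality and the Lindeberg–Feller theorem. It also covers their robust estimator. Two conditions on the kernel are made explicit. First, for some bandwidth, every kernel window must have positive probability, since otherwise the estimator is undefined. Second, for uniform consistency only, the kernel must be continuous almost everywhere. A counterexample shows that the original consistency statement is false without the second condition.

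Keywords: *asymptotic normality, boundary effects, local polynomial smoothing, outliers, production frontier.*

## 1. INTRODUCTION

A production frontier $\rho(x)$ is the largest output attainable from inputs $x\in\mathbb R_+^p$. In the deterministic model of Martins-Filho and Yao (2007), one observes $Y_i=\rho(X_i)R_i$, where the efficiency $R_i\in[0,1]$ has a conditional mean that does not depend on $X_i$. The regression function is then a constant multiple of $\rho$, so the task is to estimate one function and one constant.

Martins-Filho and Yao (2007) estimated the frontier in three steps. Chen, Torrent and Ziegelmann (2023), hereafter CTZ, use two. They estimate the constant from the largest ratio of an output to a pilot fit, and the function by local linear regression. Their Theorem 3.1 states that the resulting estimator, NP2S-LL, is uniformly consistent and asymptotically normal. We regard it as their main theorem, since their other limit theorems reuse its argument.

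Their proof is a reduction to two substantial results:

(i) rates of convergence for local polynomial estimators that hold uniformly over the support, boundary included, from Proposition 7 of Fan and Guerre (2016);

(ii) the central limit theorem for local polynomial fitting of time series, from Theorem 4 of Masry (1996).

In this work we use neither. To remove (i), we make two observations. First, if the support $\Theta$ is convex and $x\in\Theta$, then the set $(\Theta-x)/b$ grows as the bandwidth $b$ shrinks. A single fixed bandwidth therefore controls all the population design matrices, and boundary points need no separate treatment. Second, no uniform rate over $\Theta$ is needed. The pilot is evaluated only at the $n$ observed inputs, where a union bound suffices, while the final fit only has to be uniformly consistent. To remove (ii), we apply the Lindeberg–Feller theorem to the same normal equations.

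We obtain both conclusions for all the dimensions, smoothness indices and bandwidths that CTZ allow, together with their Corollary 3.1 on outliers. Our statement has two kernel conditions that theirs does not list. Condition K1 is necessary for the estimator to be defined on $\Theta$. Condition K2, continuity almost everywhere, is used only for uniform consistency, and Proposition 3.1 shows that it cannot be omitted. Their Lipschitz condition and lower bound on the kernel are not needed.

Several ingredients come from earlier work. Comparing the estimated constant with an order statistic of the efficiencies, and then applying Slutsky's theorem, is the argument of CTZ. Exponential bounds for a local polynomial fit at one point are standard; the closest to ours is Theorem 3.2 of Audibert and Tsybakov (2007), and see also Tsybakov (2009, Section 1.6). Controlling a discontinuous kernel through its oscillation is classical bracketing; compare Devroye and Wagner (1980). The bias and variance calculation is the usual one, as in Ruppert and Wand (1994). Our contribution is to combine these with the two observations above into a short and complete proof.

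Section 2 describes the model and the estimators. Section 3 states the assumptions and results and compares the proofs, and Section 4 concludes. The proofs are in the supplementary materials that follow the references.

## 2. FRONTIER ESTIMATION IN TWO STEPS

### 2.1. The model

We observe $(X_i,Y_i)$ for $i=1,\dots,n$, where

$$Y_i=\rho(X_i)R_i,\qquad 0\le R_i\le1,\qquad E(R_i\mid X_i)=\mu_R. \tag{2.1}$$

Write $\sigma_R^2(x)=\operatorname{Var}(R_i\mid X_i=x)$. Given $X_i=x$, the output has mean $m(x)=\mu_R\rho(x)$ and variance $\sigma^2(x)=\rho^2(x)\sigma_R^2(x)$. Vectors are columns throughout.

### 2.2. The estimation procedures

*2.2.1. Without outliers.* Let $K$ be a kernel. The local polynomial fit at $x$, with degree $q$ and bandwidth $b$, is $P(0)$, where $P$ minimizes

$$\sum_{i=1}^n\{Y_i-P(U_i)\}^2K(U_i),\qquad U_i=(X_i-x)/b, \tag{2.2}$$

over polynomials of degree at most $q$. If the minimizer is not unique, any value may be assigned.

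The pilot $\tilde m$ is the fit with degree 2 or 3 and bandwidth $g_n$. The final fit $\hat m$ has degree 1 and bandwidth $h_n$. The NP2S-LL estimator is

$$\hat\rho(x)=\frac{\hat m(x)}{\hat\mu_R},\qquad \frac1{\hat\mu_R}=\max_{1\le i\le n}\frac{Y_i}{\tilde m(X_i)}.$$

*2.2.2. With outliers.* The robust estimator is $\hat\rho_R=\hat m/\check\mu_R$. Here $1/\check\mu_R$ is the sample $\alpha_n$-quantile of the ratios $Y_i/\tilde m(X_i)$, that is, the $\lceil n\alpha_n\rceil$-th smallest of them. The reciprocal is taken as in Section 2.4.1 of CTZ.

## 3. THEORY

### 3.1. General assumptions

*3.1.1. Without outliers.* Each of A1–A6 is implied by the corresponding assumption of CTZ.

**Assumption A1.** The pairs $(X_i,R_i)$ are independent copies of a pair $(X,R)$ that has a density.

**Assumption A2.**
1. The support $\Theta\subset(0,\infty)^p$ of $X$ is compact and convex. The density $f$ of $X$ is continuous and positive on $\Theta$, and zero elsewhere.
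2. We have $0\le R\le1$. For some $c_R,\delta>0$, the conditional density of $R$ given $X$ is at least $c_R(1-t)$ at each $t\in(1-\delta,1]$.

**Assumption A3.** Every observation satisfies $Y_i=\rho(X_i)R_i$.

**Assumption A4.** On $\Theta$, $E(R\mid X=x)=\mu_R>0$, and $\sigma_R^2$ is continuous and positive.

**Assumption A5.** The frontier $\rho$ is positive on $\Theta$. For some $s>2$, it is $\lfloor s\rfloor$ times differentiable, and its derivatives of that order are Hölder with exponent $s-\lfloor s\rfloor$. We put $r=\min(s,3)$.

**Assumption A6.**
1. $K$ is a bounded symmetric density with bounded support $S$, and $\int uu^\top K(u)\,du=I_p$.
2. $g_n\asymp n^{-\gamma}$, where $1/(2r+p)<\gamma<1/(4+p)$.

Assumption A6$^a$ of CTZ also requires $K$ to be Lipschitz and bounded away from zero on $S$. We use the following two conditions.

**Condition K1.** There is $b_0>0$ such that $\int K(u)\mathbf 1_\Theta(x+b_0u)\,du>0$ for every $x\in\Theta$.

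Any statement about $\hat\rho$ on all of $\Theta$ presupposes K1. If it fails, then for every $n$ there is a point $x\in\Theta$ at which all the weights in (2.2) vanish almost surely, so the data do not define $\hat m(x)$. Condition K1 holds whenever $K$ is positive near the origin.

**Condition K2.** $K$ is continuous Lebesgue almost everywhere.

For the kernels of CTZ, K2 says that the boundary of $S$ has measure zero. Both conditions hold for all their kernels with convex support. They also hold for the rescaled Epanechnikov kernel, which A6$^a$ excludes.

*3.1.2. With outliers.* Here A3 is replaced as follows.

**Assumption A3\*.** The equation $Y_i=\rho(X_i)R_i$ holds outside a set $\mathcal M_n$ of at most $n^\kappa$ indices, and $\max_{i\in\mathcal M_n}|Y_i|=O_p(1)$.

Both $\mathcal M_n$ and the outlying values may depend on the data. CTZ also require the outliers to lie above the frontier, which we do not use.

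### 3.2. Asymptotic characterization

**THEOREM 3.1.** *Assume A1–A6 and K1, and let $h_n=c_hn^{-1/(p+4)}$ with $c_h>0$. Then, for every $x\in\operatorname{int}(\Theta)$,*

$$n^{2/(p+4)}\{\hat\rho(x)-\rho(x)\}\xrightarrow{d}N\left(\frac{c_h^2\,\Delta\rho(x)}2,\ \frac{\sigma^2(x)}{c_h^p\,\mu_R^2\,f(x)}\int K^2(u)\,du\right), \tag{3.3}$$

*where $\Delta$ is the Laplacian. If K2 also holds, then*

$$\sup_{x\in\Theta}|\hat\rho(x)-\rho(x)|\xrightarrow{p}0. \tag{3.4}$$

The robust estimator has the same limits.

**COROLLARY 3.1.** *In Theorem 3.1, replace A3 by A3\* with $0<\kappa<2/(p+4)$. Suppose that $n(1-\alpha_n)\ge n^\kappa$ and $1-\alpha_n=o(n^{-4/(p+4)})$. Then $\hat\rho_R$ satisfies (3.3). Under K2 it also satisfies (3.4).*

Read literally, the assumptions of CTZ do not imply (3.4), even when K1 holds.

**PROPOSITION 3.1.** *For $p=1$, there are a model and a kernel that satisfy all the assumptions of Theorem 3.1 of CTZ, and for which (3.4) fails. The kernel is the uniform density on a compact symmetric set that contains a neighbourhood of the origin.*

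### 3.3. A comparison with the existing proof

The table shows what replaces each result that CTZ import.

| Requirement | CTZ | This paper |
|---|---|---|
| Control at the boundary | Fan and Guerre (2016) | The monotonicity inequality (S.2) |
| Accuracy of the pilot | A uniform rate over $\Theta$ | A union bound over $n$ points |
| Uniform consistency of $\hat m$ | A uniform rate over $\Theta$ | One grid and dominated convergence |
| Normal limit of $\hat m(x)$ | Masry (1996) | Two moments of a bounded i.i.d. sum |

One could also start from Theorem 3.2 of Audibert and Tsybakov (2007). That result concerns a thresholded estimator at a single point, under a volume condition on the support and a lower bound on the kernel near the origin. The passage to the whole of $\Theta$ and the normal limit would remain to be proved. Inequality (S.2) makes the volume estimate and the kernel lower bound unnecessary.

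## 4. CONCLUSION

Under the conditions of Section 3, the limit theory of NP2S-LL and of its robust version follows from one deterministic lemma, one concentration lemma and the classical central limit theorem. Convexity of the support and boundedness of the outputs, both already part of the model, are what keep the argument short. The other results of CTZ, on minimax lower bounds and on higher-order and shape-constrained final fits, are not treated here.

# Supplementary Materials

## S1. PROOFS

We use two textbook results.

- *Bernstein's inequality.* If $W_i$ are independent and centred, $|W_i|\le M$ and $\sum_i\operatorname{Var}W_i\le V$, then $P(|\sum_iW_i|>t)\le2\exp\{-t^2/(2V+2Mt/3)\}$ for $t>0$.
- *The Lindeberg–Feller theorem, bounded case.* For each $n$, let $W_1,\dots,W_n$ be independent random vectors whose norms are bounded by a constant that tends to zero. If the mean and covariance of $\sum_iW_i$ converge, then the sum converges in distribution to the normal law with those limits.

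Write $h=h_n$ and $g=g_n$. Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n$ or $x$. By A6, both $r\gamma$ and $(1-p\gamma)/2$ exceed $2/(p+4)$. Hence

$$nh^{p+4}=c_h^{p+4},\qquad nh^4\to\infty,\qquad g^r+\sqrt{\frac{\log n}{ng^p}}=o(h^2). \tag{S.1}$$

We treat the two fits together, with $(b,\tau)=(h,2)$ for $\hat m$ and $(b,\tau)=(g,r)$ for $\tilde m$. Let $v(u)$ be the vector of monomials of degree at most $q$, starting with 1. With $U_i=(X_i-x)/b$, define

$$A(x)=\frac1{nb^p}\sum_{i=1}^nK(U_i)v(U_i)v(U_i)^\top,\qquad B(x)=\frac1{nb^p}\sum_{i=1}^nK(U_i)v(U_i)Y_i.$$

When $A(x)$ is invertible, the fit at $x$ is the first coordinate $e_1^\top A(x)^{-1}B(x)$. A bar denotes expectation at fixed $x$. Using operator and Euclidean norms, put

$$D(x)=\|A(x)-\bar A(x)\|+\|B(x)-\bar B(x)\|.$$

**LEMMA S1.** *Under the assumptions for (3.3), there is $\lambda>0$ such that, at every $x\in\Theta$ with $D(x)\le\lambda$,*

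$$A(x)\succeq\lambda I\qquad\text{and}\qquad|e_1^\top A(x)^{-1}B(x)-m(x)|\le C\{D(x)+b^\tau\}.$$

**Proof.** Let $b\le b_0$. By convexity, if $x$ and $x+b_0u$ lie in $\Theta$, then so does $x+bu$. Therefore

$$\bar A(x)=\int Kvv^\top f(x+bu)\,du\ \succeq\ \Big(\min_\Theta f\Big)\int Kvv^\top\mathbf 1_\Theta(x+b_0u)\,du. \tag{S.2}$$

The right side does not depend on $n$. It is continuous in $x$, because translation is continuous in $L^1$. It is positive definite by K1, because a nonzero polynomial vanishes only on a null set. As $\Theta$ is compact, $\bar A(x)\succeq2\lambda I$ on $\Theta$ for some $\lambda>0$. This gives the first claim.

Choose $\beta$ so that $v(u)^\top\beta$ is the Taylor polynomial of $u\mapsto m(x+bu)$ at 0, of degree 1 for $\hat m$ and degree 2 for $\tilde m$. Then $e_1^\top\beta=m(x)$ and $\|\beta\|\le C$. By A5 and convexity, the remainder $d(u)=m(x+bu)-v(u)^\top\beta$ satisfies $|d(u)|\le Cb^\tau$ when $u\in S$ and $x+bu\in\Theta$. Now

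$$e_1^\top A^{-1}B-m(x)=e_1^\top A^{-1}\xi,\qquad\text{where }\xi=B-A\beta. \tag{S.3}$$

We have $\|A^{-1}\|\le1/\lambda$ and $\|\xi-\bar\xi\|\le CD(x)$. Also, $\bar\xi=\int K(u)v(u)d(u)f(x+bu)\,du$ has norm at most $Cb^\tau$. The second claim follows. □

**LEMMA S2.** *Under the assumptions for (3.3), let $G_n\subset\Theta$ be nonrandom sets whose size is at most polynomial in $n$. Then*

$$\max_{x\in G_n\cup\{X_1,\dots,X_n\}}D(x)=O_p\left(\sqrt{\frac{\log n}{nb^p}}\right).$$

*If K2 holds, then also $\sup_\Theta D\xrightarrow{p}0$.*

**Proof.** Every entry of $A$ or $B$ has the form

$$T_\varphi(x)=\frac1{nb^p}\sum_{i=1}^n\varphi(U_i)Z_i,$$

where $\varphi$ is $K$ times a monomial, and either $Z_i=1$ or $Z_i=Y_i$. In both cases $0\le Z_i\le C$. The terms $\varphi(U_i)Z_i$ are bounded and have variance at most $Cb^p$, so Bernstein's inequality gives

$$P\{|T_\varphi(x)-\bar T_\varphi(x)|>t\}\le2e^{-cnb^pt^2},\qquad0<t\le1. \tag{S.4}$$

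The constant $c$ depends on $\varphi$ only through bounds on $|\varphi|$ and on its support.

For $x=X_j$, replace the $j$-th observation in the sum by an independent copy, keeping $x$ fixed. This changes $T_\varphi(x)$ by at most $C/(nb^p)$, and (S.4) then applies conditionally on $X_j$. The first claim follows from a union bound with $t=M\sqrt{\log n/(nb^p)}$ and $M$ large.

For the second claim, let $\omega_n(u)$ be the supremum minus the infimum of $\varphi$ on the open ball of radius $1/n$ about $u$. These functions are lower semicontinuous and uniformly bounded, and they vanish outside a fixed ball. By K2 and dominated convergence, $\int\omega_n\to0$.

Choose $G_n$ of size $O\{(n/b)^p\}$ so that each $x\in\Theta$ has some $x'\in G_n$ with $\|x-x'\|<b/n$. Then

$$|T_\varphi(x)-T_\varphi(x')|\le T_{\omega_n}(x'),\qquad|\bar T_\varphi(x)-\bar T_\varphi(x')|\le\bar T_{\omega_n}(x')\le C\int\omega_n.$$

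Consequently,

$$\sup_\Theta|T_\varphi-\bar T_\varphi|\le\max_{G_n}|T_\varphi-\bar T_\varphi|+\max_{G_n}|T_{\omega_n}-\bar T_{\omega_n}|+2C\int\omega_n.$$

Both maxima are $o_p(1)$ by (S.4) and the same union bound. □

**Proof of Theorem 3.1:**

First, we deal with $\hat\mu_R$. The two lemmas and (S.1) give $\max_i|\tilde m(X_i)-m(X_i)|=o_p(h^2)$. Put $V_i=\mu_RY_i/\tilde m(X_i)$, which equals $R_i\,m(X_i)/\tilde m(X_i)$. Since $m$ is bounded away from zero,

$$\max_i|V_i-R_i|=o_p(h^2). \tag{S.5}$$

For each $\varepsilon>0$, A2 and $nh^4\to\infty$ give

$$P\Big(\max_iR_i\le1-\varepsilon h^2\Big)\le(1-c_R\varepsilon^2h^4/2)^n\to0.$$

Hence $\mu_R/\hat\mu_R=\max_iV_i=1+o_p(h^2)$. In other words,

$$\hat\rho(x)=\{1+o_p(h^2)\}\,\hat m(x)/\mu_R, \tag{S.6}$$

where the factor in braces does not depend on $x$.

Second, under K2 the two lemmas give $\sup_\Theta|\hat m-m|\xrightarrow{p}0$. Together with (S.6), this proves (3.4).

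Third, fix $x\in\operatorname{int}(\Theta)$ and take $q=1$ and $b=h$. By A6, $\int Kvv^\top=I$, so $\bar A(x)\to f(x)I$. Lemma S2 with $G_n=\{x\}$ then gives $A(x)\xrightarrow{p}f(x)I$. In (S.3), we have $h^{-2}\xi=\sum_iW_i$, where

$$W_i=\frac{K(U_i)v(U_i)\{Y_i-v(U_i)^\top\beta\}}{nh^{p+2}}.$$

These vectors are i.i.d., and $\|W_i\|\le Ch^2$ by (S.1). Uniformly on $S$, the Taylor remainder satisfies $h^{-2}d(u)\to\frac12u^\top\nabla^2m(x)u$. Therefore

$$nEW_1=\int Kv\,\frac{d(u)}{h^2}\,f(x+hu)\,du\ \to\ \frac{f(x)}2\int Kv\;u^\top\nabla^2m(x)u\,du,$$

$$nEW_1W_1^\top=\frac1{nh^{p+4}}\int K^2vv^\top\{\sigma^2(x+hu)+d(u)^2\}f(x+hu)\,du\ \to\ \frac{\sigma^2(x)f(x)}{c_h^{p+4}}\int K^2vv^\top du.$$

The first limit has first coordinate $f(x)\Delta m(x)/2$. Since $EW_1=O(1/n)$, the second limit is also that of the covariance of $\sum_iW_i$. The Lindeberg–Feller theorem, (S.3) and Slutsky's theorem yield

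$$h^{-2}\{\hat m(x)-m(x)\}\xrightarrow{d}N\left(\frac{\Delta m(x)}2,\ \frac{\sigma^2(x)}{c_h^{p+4}f(x)}\int K^2\right).$$

Now (3.3) follows from (S.6), because $m=\mu_R\rho$ and $n^{2/(p+4)}=c_h^2h^{-2}$. □

**Proof of Corollary 3.1:**

Compare the data with the uncontaminated sample $(X_i,\rho(X_i)R_i)$, to which the preceding proof applies. The outliers leave $A$ unchanged. Since $b\ge h$, they change $B$, uniformly in $x$, by

$$O_p\{n^\kappa/(nb^p)\}=O_p(n^\kappa h^4)=o_p(h^2).$$

Each fit thus changes by $o_p(h^2)$, uniformly over the points where $A(x)\succeq\lambda I$. With probability tending to one, these include all the points used above. The conclusions about $\hat m$ therefore persist, and (S.5) becomes

$$\eta_n:=\max_{i\notin\mathcal M_n}|V_i-R_i|=o_p(h^2).$$

Let $k=\lfloor n(1-\alpha_n)\rfloor$, so that $|\mathcal M_n|\le k=o(nh^4)$. Then $\mu_R/\check\mu_R$ is the $(k+1)$-th largest of the $V_i$. Only outliers can have $V_i>1+\eta_n$, so $\mu_R/\check\mu_R\le1+\eta_n$.

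For $\varepsilon>0$, the number of indices with $R_i>1-\varepsilon h^2$ is binomial, with mean at least $c_R\varepsilon^2nh^4/2$. By Chebyshev's inequality, it is at least $2k+1$ with probability tending to one. In that case at least $k+1$ of these indices lie outside $\mathcal M_n$, so $\mu_R/\check\mu_R\ge1-\varepsilon h^2-\eta_n$.

Thus (S.6) holds for $\hat\rho_R$, and both conclusions follow as before. □

**Proof of Proposition 3.1:**

This example plays no part in the proofs above. We build a support whose small translates can select observations according to their efficiencies. For the related fact that a closed set whose translates form a VC class has a null boundary, see Simon (2015).

First, we construct the support. Let $\delta_k=2^{-k^3}$. At each stage $k\ge1$, divide $[1,2]$ into intervals of length $\delta_k$, and delete the interior of each with probability $4^{-k}$. All choices are independent. The remaining set $F$ is compact, and its expected measure is at least $2/3$.

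Call a tuple $(u_1,\dots,u_N)$ with $1<|u_i|<2$ *free* if, for each $I\subset\{i:|u_i|\in F\}$, there are arbitrarily small dyadic $t>0$ such that $\{i:|u_i-t|\in F\}=I$. We claim that almost every tuple is free with probability one.

For almost every tuple, the $|u_i|$ are distinct and not dyadic. By the Borel–Cantelli lemma, we may also assume that their distances from $\delta_{k-1}\mathbb Z$ exceed $\delta_{k-1}/k^2$ for all large $k$. For such $k$, consider the shifts

$$t=j\delta_k,\qquad1\le j\le J_k=\lfloor\delta_{k-1}/(k^2\delta_k)\rfloor.$$

A shift does not affect whether a point is deleted before stage $k$. For large $k$, the $NJ_k$ points $|u_i-t|$ lie in distinct intervals of stage $k$. The events that they are deleted at some stage $\ge k$ are therefore independent, each with probability in $[4^{-k},1/3]$.

Fix $I\subset\{1,\dots,N\}$. Say that a shift succeeds if the points that escape all stages $\ge k$ are exactly those indexed by $I$. The probability that no shift succeeds is at most $(1-4^{-kN})^{J_k}$, which tends to zero. So, almost surely, every $I$ has a successful shift for infinitely many $k$. Each $|u_i|\notin F$ is deleted at some finite stage, and the claim follows.

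By Fubini's theorem, we can fix an $F$ of measure $\ell>0$ for which almost every tuple, of every length, is free. Let $K$ be the uniform density on $a\{[-1,1]\cup F\cup(-F)\}$, with $a>0$ chosen to give unit variance. This kernel is constant on its support, so it meets the kernel requirements of CTZ. It also satisfies K1.

Second, take $\rho\equiv1$, with $X$ uniform on $[1,2]$ and $R$ independent and uniform on $[0,1]$. Use any admissible bandwidths, and put $u_i=(X_i-3/2)/(ah)$. Almost surely, no $|u_i|$ equals 1 or 2, and the $u_i$ with $1<|u_i|<2$ form a free tuple. Hence there are points $x$ arbitrarily close to $3/2$ whose windows contain exactly the observations indexed by

$$I^*=\{i:|u_i|<1\}\cup\{i:|u_i|\in F,\ R_i>1/2\}.$$

At all these points, $\hat m$ is given by the ordinary least squares line through $\{(u_i,R_i):i\in I^*\}$. So $\sup_\Theta\hat m$ is at least the intercept of that line.

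Divide the sums of $1$, $u_i$, $u_i^2$, $R_i$ and $u_iR_i$ over $I^*$ by $nah$. By Chebyshev's inequality, they converge in probability to $2+\ell$, $0$, a positive constant, $1+3\ell/4$ and $0$, respectively. The intercept therefore converges to $(1+3\ell/4)/(2+\ell)$. Since $\mu_R=1/2$ and (S.6) does not use K2,

$$\sup_{x\in\Theta}|\hat\rho(x)-1|\ge\frac{\ell}{4+2\ell}-o_p(1).$$

Thus (3.4) fails. □
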